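# A polylogarithmic approximation for every graph property with a 0–1 cutset formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas and Vohra conjectured that if a graph property can be written with cut constraints, then its random graph threshold bounds the loss in rounding the linear programming (LP) relaxation. For 0–1 cut requirements this predicts a logarithmic guarantee. The conjecture fails, because the relaxation can have a linear gap. We ask whether these problems nevertheless have good approximation algorithms.

We show that all of them do. Given a graph on $n$ nodes with nonnegative edge costs and an arbitrary list of forbidden sizes, the problem is to find a cheapest subgraph in which no union of components has a forbidden size. We give a randomized polynomial time algorithm with guarantee $O(\log^{23} n)$, where the best earlier general bound we know of is $O(n)$. The result extends to polynomially bounded integer node weights. No constant guarantee is possible unless $P=NP$. The main tool is an absorption theorem for subset sums.

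## 1. Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes with nonnegative integer costs $c_e$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. A 0–1 cut covering problem asks for a cheapest edge set that meets $\delta(S)$ whenever $f(S)=1$. Bertsimas and Vohra [1, Section 4] noted that for arbitrary $f$ the worst-case gap of the LP relaxation is of order $n$. They then singled out the problems that describe a *graph property*. Their Conjecture 1 states that if the property has critical probability $(g(n)+c_n)/n$ in $G_{n,p}$, then independent randomized rounding comes within $O(g(n))$ of the LP value. Every connected graph meets all 0–1 requirements on nontrivial cuts, so in this case $g(n)=O(\log n)$.

A graph property is invariant under relabeling of the nodes. If it requires one set $S$ to be crossed, it requires the same of every set of size $|S|$. The graph properties with 0–1 cutset formulations are therefore exactly the case $w\equiv1$ of

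$$
\begin{aligned}
(\mathrm{IP}_L)\qquad IZ_L=\text{minimize}\quad & cx\\
\text{subject to}\quad & \sum_{e\in\delta(S)}x_e\ge 1\quad\text{for all } S\subseteq V \text{ with } w(S)\in L,\\
& x\in\{0,1\}^E .
\end{aligned}
$$

Here $w:V\to\mathbb Z$, $w(S)=\sum_{v\in S}w(v)$, and $L$ is a list of integers given in the input. An edge set is feasible if and only if no union of its components has weight in $L$. We assume that $E$ is feasible, and write $Z_L$ for the value of the LP relaxation.

The conjecture concerns one relaxation and one heuristic. Behind it lies a question that does not seem to have been asked:

*Is invariance under relabeling enough, by itself, to make a 0–1 cut covering problem well approximable?*

The known general algorithms rest on other assumptions. Goemans and Williamson [2] obtain a factor 2 for proper functions, and Williamson et al. [3] extend it to uncrossable ones. Bansal et al. [4] obtain a constant for a subclass of the pliable functions. Nutov and Vaknin [5] and Zhao and Xiao [6] reduce disjointness-compliable families, for which feasibility can be checked one component at a time, to local tree problems. Already the family of sets of size $n/2$ belongs to none of these classes.

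Particular lists have been studied. When $L$ consists of the negative integers, $(\mathrm{IP}_L)$ is generalized point-to-point connection. That problem contains $k$-MST [7] and now has an $(8+\epsilon)$-approximation [6]. On a star with a heavy center, $(\mathrm{IP}_L)$ asks for a cheapest set of items whose deletion destroys prescribed subset sums. Grüne and Wulf [8] study the exact complexity of such blocking problems. For a general list we know of no guarantee better than $O(n)$.

We prove the following.

1. Let $N\ge2$ bound both $n$ and $\sum_v|w(v)|$. For every $L$, problem $(\mathrm{IP}_L)$ has a randomized $O(\log^{23}N)$-approximation whose expected running time is polynomial in $N$ and the input length (Theorem 3). For graph properties $N=n$. We have not tried to optimize the exponent, and the earlier algorithms remain better where they apply.
2. The guarantee cannot be taken relative to $Z_L$, even for a property with the threshold of connectivity (Proposition 1). It cannot be made constant unless $P=NP$ (Proposition 2).
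3. Every two-coloring of at most $N$ integers of absolute value at most $N$ is close to a coloring with a description of polylogarithmic length. Closeness is measured by prices for which any sufficiently cheap change of colors can be compensated exactly (Theorem 1).

Section 2 contains the negative results and Section 3 the theorem on subset sums. Section 4 gives a rounding heuristic for shallow trees and turns its failures into cutting planes. Section 5 treats general graphs, and Section 6 lists open problems.

## 2. Limits on approximability

The first example adapts the bisection example of [1, Section 4] so that it meets the hypothesis of the conjecture exactly.

**Proposition 1.** *Let $w\equiv1$ and $L=\{1,\lfloor n/2\rfloor\}$. This property has critical probability $(\log n+c_n)/n$. For every $n$ divisible by 4 there is an instance with $IZ_L/Z_L\ge n/16$.*

**Proof.** The property is implied by connectivity and implies that there is no isolated node. These two properties have the same limit law at $p=(\log n+c_n)/n$ [9], which proves the first statement.

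In the complete graph, give cost 0 to a perfect matching and cost 1 to all other edges. Setting $x_e=1$ on the matching and $x_e=4/n^2$ elsewhere shows that $Z_L\le2$. Fewer than $n/8$ edges of cost 1 leave at least $n/4$ matched pairs untouched. The union of $n/4$ such pairs is an uncrossed set of size $n/2$. Hence $IZ_L\ge n/8$. $\square$

**Proposition 2.** *It is NP-hard to approximate $(\mathrm{IP}_L)$ within any constant, even when $w\equiv1$ and $G$ is a tree.*

**Proof.** For fixed $k\ge3$ and $\epsilon>0$, vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\epsilon$ [10]. Given such a hypergraph on $\{1,\dots,m\}$, put $B=m^{k+1}+1$ and $a_j=\sum_{i=0}^k j^iB^i$. The base $B$ digits of $a(I)=\sum_{j\in I}a_j$ are the power sums of $I$ of degrees $0,\dots,k$. By Newton's identities, if $e$ is a hyperedge, then $a(I)=a(e)$ only for $I=e$.

Take zero-cost paths $P_j$ with $a_j$ nodes and a zero-cost path $P_0$ with $1+\sum_j a_j$ nodes. Join each $P_j$ to $P_0$ by one edge of cost 1, and let $L$ consist of the numbers $a(e)$. A solution containing all zero-cost edges is feasible exactly when its other edges correspond to a vertex cover. The graph has $m^{O(k^2)}$ nodes. $\square$

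**Remarks.**

1. For $x\in\{0,1\}^E$, the restriction to 0–1 requirements is necessary. If sets of size $n/2$ must be crossed $k$ times, then deciding whether the zero-cost edges suffice amounts to minimum bisection. No finite guarantee is then possible unless $P=NP$.
2. So is the bound on the weights. With weights in binary, deciding whether the empty edge set is feasible amounts to subset sum.

## 3. An absorption theorem for subset sums

Put $\lambda=\lceil\log_2N\rceil$ and $M=C_0\lambda$, where $C_0$ is an absolute integer constant large enough that

$$\log_2\big((M+1)N+1\big)\le (M+1)/200 .$$

A list of integers *absorbs* an integer $a$ if both $a$ and $-a$ are sums of sublists.

### 3.1. Random signs

**Proposition 3.** *Let $a_0,\dots,a_M$ be independent, identically distributed integers in $[-N,N]$, and let $\xi_1,\dots,\xi_M$ be independent uniform signs. Then $(\xi_1a_1,\dots,\xi_Ma_M)$ absorbs $a_0$ with probability at least $0.99$.*

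**Proof.** Add one more random sign $\xi_0$, condition on the $a_i$, and put $\sigma=\sum_{i=0}^M\xi_ia_i$. Call an index *determined* if all sign vectors with sum $\sigma$ agree on it. A value of $\sigma$ with $d$ determined indices has probability at most $2^{-d}$. So the expected number of determined indices is at most the entropy of $\sigma$. Since $\sigma$ takes at most $(M+1)N+1$ values, this is at most $(M+1)/200$. Averaging over the $a_i$ and using symmetry, index 0 is determined with probability at most $1/200$.

If index 0 is not determined, then $\sum_{i\in I}\xi_ia_i=0$ for some $I\ni0$, so $-\xi_0a_0$ is the sum of a sublist. Thus whenever the list fails to absorb $a_0$, index 0 is determined for at least one of the two values of $\xi_0$. The failure probability is at most $2/200$. $\square$

### 3.2. Arbitrary signs

We represent a set of nodes by a coloring $\chi$ with values $\pm1$. Reversing the colors on a set $A$ preserves the weight of each color class exactly when $\sum_{v\in A}\chi(v)w(v)=0$. In the next theorem, $\pi(v)$ is the price of being forced to recolor $v$, and $\beta(v)$ is the price of being forbidden to use $v$ in the compensation.

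**Theorem 1.** *Let $U$ be a set of at most $N$ nodes with integer weights in $[-N,N]$. Let $\chi:U\to\{\pm1\}$, and let $m$ be the size of the smaller color class. In expected time polynomial in $N$ one can compute a coloring $\hat\chi$, prices $\pi:U\to\{1,\frac12,\dots,2^{-\lambda}\}$ and a function $\beta:U\to2^{-\lambda}\mathbb Z_+$ with the following properties.*

*(a) The pair $(\hat\chi,\pi)$ can be reconstructed from $U$, $w$ and a string of $O(\lambda^7)$ bits, by a fixed rule that does not use $\chi$.*

*(b) $\pi(\{v:\chi(v)\ne\hat\chi(v)\})=O(\lambda^3)$, $\ \beta(U)=O(\lambda^5)$, and $\pi(v)\ge1/\max(1,m)$ for all $v$.*

*(c) If $B\subseteq B'\subseteq U$, $\pi(B)<1/(10M)$ and $\beta(B')\le1/5$, then there is a set $A\subseteq U\setminus B'$ with $|A|\le M|B|$ and $\sum_{v\in A\cup B}\chi(v)w(v)=0$.*

The proof draws on several known techniques. Setting aside small structures for later corrections is the absorbing method [11]. Step 1 uses a hybrid argument [12]. Step 2 is the boosting proof by Barak, Hardt and Kale [13] of Impagliazzo's hard-core lemma [14]. Short descriptions are obtained from majority votes in a similar way in sample compression [15].

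**Proof.** Put $q=100M^2$ and $\eta=0.09/M$. Let $R\ge1$ be the least power of two with $m<qR$. Then $R\le\max(1,m)\le2^\lambda$.

Say that $\Gamma\subseteq U$ absorbs a node $v$ if the list $(\chi(u)w(u))_{u\in\Gamma}$ absorbs $w(v)$. A *reservoir of order $r$* is a list of $r$ disjoint, possibly empty, subsets of $U$, each with at most $M$ nodes. It *serves* $v$ if at least $0.4r$ of its sets absorb $v$.

*Step 1: prediction or absorption.* Let $r<R$ be a power of two, and let $\mu$ be a distribution on $U$ with $\mu(v)\le1/(qr)$ for all $v$. We show how to find one of the following:

- (i) a function $g:U\to\{-1,0,1\}$, specified by $O(\lambda^2)$ bits, with $\mathbb E_\mu[\chi g]\ge\eta$;
- (ii) a set $J$, specified by $O(\lambda^3)$ bits, with $\mu(J)\ge1/2$, together with a reservoir of order $r$ that serves every node of $J$.

Draw $u_0,\dots,u_M$ independently from $\mu$, and draw uniform signs $\xi_i$. Consider the list whose $i$th entry is $\chi(u_i)w(u_i)$ for $1\le i\le j$ and $\xi_iw(u_i)$ for $j<i\le M$. Let $p_j$ be the probability that it absorbs $w(u_0)$. By Proposition 3, $p_0\ge0.99$.

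Suppose that $p_M<0.9$. Choose $j$ uniformly from $\{1,\dots,M\}$. Draw $u_0$ and all entries but the $j$th as in the definition of $p_j$. Let $I(a)$ be the indicator that the list, with $j$th entry $a$, absorbs $w(u_0)$. Put

$$g(u)=I(-w(u))-I(w(u)).$$

This function is specified by $M$ integers in $[-N,N]$. Since

$$\chi(u)g(u)=I(-\chi(u)w(u))-I(\chi(u)w(u)),$$

the mean of $\mathbb E_\mu[\chi g]$ for a given $j$ is $2(p_{j-1}-p_j)$. Its overall mean is therefore $2(p_0-p_M)/M\ge2\eta$. As it never exceeds 1, we obtain (i) with probability at least $\eta$.

Suppose that $p_M\ge0.9$. Draw $r$ tuples of $M$ nodes independently from $\mu$. Replace by the empty set every tuple containing a node that occurs more than once among the $rM$ draws. This gives a reservoir, and a given tuple is replaced with probability at most $rM^2/(qr)=0.01$.

Let $\alpha(v)$ be the fraction of its sets that absorb $v$. The mean of $\mathbb E_\mu[1-\alpha]$ is at most $0.11$. So with probability at least $0.45$ we have $\mathbb E_\mu[1-\alpha]\le0.2$, and then $\mu\{\alpha\ge0.6\}\ge1/2$. Now sample $O(\lambda)$ of the $r$ sets with replacement, and let $J$ consist of the nodes absorbed by at least half of the sample. By Hoeffding's inequality and a union bound over $U$, with probability at least $1/2$,

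$$\{\alpha\ge0.6\}\subseteq J\subseteq\{\alpha\ge0.4\}.$$

The set $J$ is specified by the $O(\lambda M)$ signed weights in the sample, so we obtain (ii).

Both outcomes can be checked by the dynamic program for subset sum. We alternate the two experiments until one succeeds.

*Step 2: boosting.* Fix a power of two $r<R$ and put $k=qr\le|U|$. Let $\Delta$ be the set of distributions on $U$ with all probabilities at most $1/k$, and let $\mu_1$ be uniform. In round $i$ apply Step 1 to $\mu_i$. Put $h_i=\chi g$ in case (i) and $h_i=1_J$ in case (ii). In both cases $\mathbb E_{\mu_i}[h_i]\ge\eta$.

Let $\mu'$ be the distribution proportional to $\mu_i(1-\eta h_i/2)$. Let $\mu_{i+1}\in\Delta$ minimize the relative entropy $\mathrm{KL}(\cdot\,\|\,\mu')$. It has the form $\min(1/k,\theta\mu')$ for a scalar $\theta$ and is found by sorting. For every $\nu\in\Delta$, the Pythagorean inequality for relative entropy and the bound $-\ln(1-y)\le y+y^2$ for $|y|\le\frac12$ give

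$$\mathrm{KL}(\nu\|\mu_{i+1})\le \mathrm{KL}(\nu\|\mu')\le \mathrm{KL}(\nu\|\mu_i)+\frac\eta2\,\mathbb E_\nu[h_i]-\frac{\eta^2}4 .$$

Also $\mathrm{KL}(\nu\|\mu_1)\le\ln N<\lambda$. After $t=\lceil4\lambda/\eta^2\rceil=O(\lambda^3)$ rounds we therefore have $\mathbb E_\nu[\sum_ih_i]>0$ for all $\nu\in\Delta$. Hence fewer than $k$ nodes have $\sum_ih_i(v)\le0$.

Let $J_r$ be the union of the sets $J$ found in these rounds. Let $\hat\chi_r$ be the sign of the sum of the functions $g$, with ties resolved as $+1$. Outside $J_r$ we have $\sum_ih_i=\chi\sum g$, so

$$|\{v\notin J_r:\hat\chi_r(v)\ne\chi(v)\}|<qr. \tag{1}$$

For $r=R$, let $J_R=\emptyset$ and let $\hat\chi_R$ be the constant majority color. Then (1) holds again.

*Step 3: combining the scales.* Let $r(v)$ be the least power of two $r$ with $v\notin J_r$, and define

$$\pi(v)=1/r(v),\qquad \hat\chi(v)=\hat\chi_{r(v)}(v).$$

For each reservoir found in Step 2, of order $r$ say, add $1/r$ to $\beta(v)$ for every node $v$ in its sets.

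There are $O(\lambda^4)$ rounds in all, and recording $g$ or $J$ takes $O(\lambda^3)$ bits per round. This proves (a). By (1), each value of $r(v)$ contributes less than $q$ to the price of $\{\chi\ne\hat\chi\}$. Each reservoir contributes at most $M$ to $\beta(U)$, and $\pi\ge1/R$. This proves (b).

For (c), treat the nodes $v\in B$ in nondecreasing order of $r(v)$. We choose for each a set $\Gamma_v$ that absorbs it and is disjoint from $B'$ and from the earlier choices. Since $\pi(v)<1$, we have $r(v)=2r$ with $v\in J_r$, so some reservoir of order $r$ serves $v$. At most $r\beta(B')\le0.2r$ of its sets meet $B'$. At most $2r\pi(B)$ nodes were treated before $v$, so the earlier choices contain at most $2rM\pi(B)<0.2r$ nodes. Hence at least one of the sets that absorb $v$ is still available.

Choose $A_v\subseteq\Gamma_v$ with $\sum_{u\in A_v}\chi(u)w(u)=-\chi(v)w(v)$, and let $A=\bigcup_{v\in B}A_v$. $\square$

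## 4. Randomized rounding on shallow trees

In this section $G$ is a rooted tree with at most $N$ nodes, $\sum_v|w(v)|\le N$, and every path from the root has at most $\lambda$ nodes. For $X\subseteq E$, let $K_v(X)$ be the set of proper descendants of $v$ that are joined to $v$ by $X$. We write $K+v$ for $K\cup\{v\}$.

Given $x\in[0,1]^E$, an *$x$-mixture* is a random edge set $X$ with $P\{e\in X\}=x_e$ for all $e$. Its edges may be arbitrarily correlated.

### 4.1. Rounding below one node

We use the dependent rounding of Garg, Konjevod and Ravi [16]. Konjevod, Ravi and Srinivasan [17] applied it to covering requirements, and the next proposition is a variant of these analyses.

Fix a node $v$ and $0<\rho\le1$. Put $z_v=1$. For a proper descendant $u$, put $z_u=\min(1,\min_e x_e/\rho)$, where $e$ ranges over the path from $v$ to $u$. Keep the edge above $u$ independently with probability $z_u/z_{\mathrm{parent}(u)}$, where $0/0=0$. A *sample* is the set of proper descendants that remain joined to $v$. It contains $u$ with probability $z_u$. It contains both $u$ and $u'$ with probability $z_uz_{u'}/z_a$, where $a$ is their lowest common ancestor.

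**Proposition 4.** *Let $0<\zeta\le1$, and suppose that $z_u\le\zeta$ for all proper descendants $u$ of $v$. Fix a nonnegative function $p$ on these nodes. Let $Y$ be the union of $\Lambda\ge32\lambda/\zeta$ independent samples. With probability at least $1-e^{-\Lambda/(64\lambda)}$, the set $Y$ is such that every $x$-mixture $X$ satisfies*

$$P_X\{p(K_v(X))>2\zeta\,p(Y)\}\le\rho .$$

**Proof.** Let $\tau$ be the largest number for which some $x$-mixture has $P\{p(K_v(X))\ge\tau\}\ge\rho$. It exists because $p(K_v(X))$ has finitely many possible values. It suffices to show that $p(Y)\ge\tau/(2\zeta)$ with the stated probability, and we may assume $\tau>0$. Let $K$ be distributed as $K_v(X)$ for such a mixture, conditioned on $p(K_v(X))\ge\tau$. Then $P\{u\in K\}\le z_u$.

Suppose that the union $Y'$ of the samples drawn so far has $p(Y')<\tau/(2\zeta)$. Let $p'$ equal $p$ outside $Y'$ and 0 on $Y'$. Define

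$$\phi_u=\mathbb E\big[p'(u)\,1\{u\in K\}\min(1,\tau/p'(K))\big],\qquad \Phi=\sum_u\phi_u .$$

Then $\phi_u\le p'(u)z_u$, and

$$\Phi=\mathbb E[\min(\tau,p'(K))]\ge\tau-\mathbb E[p(K\cap Y')]\ge\tau-\zeta p(Y')\ge\tau/2 .$$

The set $K$ meets the subtree of a node $a$ with probability at most $z_a$. So the sum of $\phi_u$ over that subtree is at most $\tau z_a$.

Let $W$ be the sum of $\phi_u/z_u$ over the next sample. That sample increases $p(Y')$ by at least $W$, and $\mathbb E[W]=\Phi$. Group the pairs $u,u'$ by their lowest common ancestor, for which each $u$ allows at most $\lambda$ choices. This gives $\mathbb E[W^2]\le\lambda\tau\Phi$. By the Paley–Zygmund inequality,

$$P\{W\ge\tau/4\}\ge P\{W\ge\Phi/2\}\ge\frac{\Phi}{4\lambda\tau}\ge\frac1{8\lambda}.$$

The target is reached once there have been $2/\zeta$ such increases. Since $\Lambda/(8\lambda)\ge4/\zeta$, comparison with a binomial variable and the Chernoff bound complete the proof. $\square$

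### 4.2. The heuristic

Choose an absolute integer constant $C_1$ that is large relative to the constants in Theorem 1. Then choose an integer $C_2$ that is large relative to $C_0$ and $C_1$. Put

$$\kappa=C_1\lambda^5,\qquad b=C_1\lambda^9,\qquad \zeta=\frac1{40M\lambda\kappa},\qquad \Lambda=C_2\lambda^{10},\qquad \varepsilon=\frac1\Lambda .$$

*A randomized heuristic for trees*

1. Buy every edge with $x_e>\varepsilon\zeta$ and contract it, adding the node weights.
2. For each node $v$ of the contracted tree and each $j=0,\dots,\lambda$, let $Y_{v,j}$ be the union of $\Lambda$ samples below $v$ with $\rho=2^{-j}\varepsilon$. All samples are independent.
3. Select each pair $(v,j)$ independently with probability $2^{-j}$. For every selected pair, buy the edges that join $v$ to $Y_{v,j}$.

Step 1 costs at most $cx/(\varepsilon\zeta)$. A pair $(v,j)$ buys a given edge $e$ with probability at most $\Lambda x_e/\varepsilon$, and at most $\lambda(\lambda+1)$ pairs can buy it. The expected total cost is therefore $O(\lambda^{22})\,cx$.

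**Theorem 2.** *For a tree as above and a rational $x\in[0,1]^E$, one can find in expected time polynomial in $N$ and the input length either a feasible edge set of cost $O(\lambda^{22})\,cx$, or a linear inequality that holds for all feasible edge sets and is violated by $x$.*

The idea is as follows. If a forbidden weight survives the heuristic, then it survives far more edges than a typical outcome of any $x$-mixture contains. Theorem 1 lets us adapt the surviving set to such an outcome without changing its weight. So $x$ is not an average of feasible solutions.

**Proof.** Run the heuristic and test feasibility by the dynamic program for subset sum. Suppose that the test finds an uncrossed set $S$ with $w(S)\in L$. From now on we work in the contracted tree. Let $\chi$ equal $+1$ on $S$ and $-1$ elsewhere. It is constant on $Y_{v,j}+v$ for every selected pair, and in particular for $j=0$.

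*Step 1: prices.* We define $\hat\chi$, $\pi$ and $\beta$ one level of the tree at a time, starting with the deepest. For a node set $K$ and a sign $s$, write

$$\pi^s(K)=\pi(\{u\in K:\hat\chi(u)=s\}),\qquad \mathrm{mix}(K)=\min\big(\pi^{+}(K),\pi^{-}(K)\big).$$

Once the deeper levels are done, divide the nodes $v$ of the current level into *classes* according to two labels:

- the value $\lfloor\log_2\pi(Y_{v,0})\rfloor$, which may be $-\infty$;
- the sign $s$ maximizing $\pi^s(Y_{v,0})$, with ties resolved as $+1$.

Apply Theorem 1 to each class.

The whole tree has $O(\lambda^2)$ possible classes. Thus, with $D=\{v:\chi(v)\ne\hat\chi(v)\}$,

$$\pi(D)\le\kappa,\qquad\beta(V)\le b, \tag{2}$$

and the descriptions in Theorem 1(a) together form a string of $b$ bits, after padding.

If a class $U$ has at least $m$ nodes of each color, then

$$m\,\pi(Y_{v,0})\le4\kappa\qquad\text{for all }v\in U. \tag{3}$$

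Indeed, let $s$ be the sign of the class. Every $u\in U$ with $\chi(u)=-s$ has

$$\pi(Y_{u,0}\cap D)=\pi^s(Y_{u,0})\ge\pi(Y_{u,0})/2\ge\pi(Y_{v,0})/4.$$

There are at least $m$ such nodes $u$. Their sets $Y_{u,0}$ are disjoint, since the nodes lie on one level. So (3) follows from (2).

Put $\zeta_0=\zeta$ and $\zeta_j=1$ for $j\ge1$. Given an edge set $X$, call $v$ *$j$-heavy* if

$$\pi^s(K_v(X))>2\zeta_j\,\pi^s(Y_{v,j})\quad\text{for some sign } s .$$

Call $v$ *blocked* if it is 0-heavy or the edge above it is in $X$. Define

$$\Psi(X)=\sum_{v\text{ blocked}}\big(\beta(v)+\pi(v)1\{v\in D\}\big)+\sum_{v\ 0\text{-heavy}}\min\big(1,\mathrm{mix}(K_v(X)+v)\big).$$

*Step 2: every feasible $X$ has $\Psi(X)\ge1/(20M)$.* Suppose that $\Psi(X)<1/(20M)$. We construct a coloring $\chi'$ that is constant on the components of $X$ and has $\sum\chi'w=\sum\chi w$. The set $\{\chi'=+1\}$ is then uncrossed and has weight $w(S)\in L$, so $X$ is infeasible.

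Each component of $X$ is $K_v(X)+v$ for its top node $v$. If $v$ is not 0-heavy, give the component the color $\chi(v)$. Otherwise give it the sign $s$ maximizing $\pi^s(K_v(X)+v)$. Call a node *wrong* if $\chi'$ and $\chi$ differ on it. Every wrong node is blocked.

A wrong node either lies in $D$ or has $\chi'\ne\hat\chi$. In a component with a 0-heavy top $v$, the nodes of the second kind have price at most $\mathrm{mix}(K_v(X)+v)$. This quantity appears untruncated in $\Psi(X)$, because $\Psi(X)<1$. In any other component they have price at most

$$\pi^{-\chi(v)}(K_v(X))\le2\zeta\,\pi^{-\chi(v)}(Y_{v,0})=2\zeta\,\pi(Y_{v,0}\cap D).$$

A node lies in at most $\lambda$ of the sets $Y_{v,0}$. So the wrong nodes have total price at most $\Psi(X)+2\zeta\lambda\kappa<1/(10M)$.

We now treat the classes one at a time, level by level from the root. We maintain that the wrong nodes in untreated classes are blocked and have total price less than $1/(10M)$.

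Let $U$ be the next class, $B$ its set of wrong nodes, $B'$ its set of blocked nodes, and $m$ the size of its smaller color class under $\chi$. If $B=\emptyset$ there is nothing to do. Otherwise some node of $U$ has price less than 1, so Theorem 1(b) gives $m\ge2$ and $|B|\le m\pi(B)$. Also $\beta(B')\le\Psi(X)\le1/5$. Take the set $A$ of Theorem 1(c).

The nodes of $A$ are unblocked, so they are tops of components and are neither wrong nor 0-heavy. Reverse the colors of their components. The wrong nodes of $U$ are now exactly $A\cup B$, and hence $\sum_U\chi'w=\sum_U\chi w$. All other recolored nodes are deeper than $U$ and are blocked. By (3), their price is at most

$$\sum_{v\in A}2\zeta\,\pi(Y_{v,0})\le Mm\,\pi(B)\cdot\frac{8\zeta\kappa}m\le\pi(B).$$

The set $B$ has just left the untreated classes, so the invariant is maintained. No treated class is changed later. At the end, $\sum\chi'w=\sum\chi w$.

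*Step 3: two likely events.* Put $\gamma_{v,j}=\min(1,\mathrm{mix}(Y_{v,j}+v))$. We show that, outside an event of probability at most $1/4$ over the heuristic, the following hold however $S$ and the outputs of Theorem 1 are chosen:

$$P_X\{v\text{ is }j\text{-heavy}\}\le2^{1-j}\varepsilon\quad\text{for all }v,\ j\text{ and all }x\text{-mixtures }X, \tag{4}$$

$$\sum_v\sum_{j=1}^{\lambda}2^{-j}\gamma_{v,j}\le16b. \tag{5}$$

The prices depend on the random choices of the heuristic, so we take a union bound over their descriptions. Fix any string of $b$ bits, with a slot for each possible class. Decode it from the deepest level up, forming classes as in Step 1, and use $\hat\chi=\pi=1$ on a class whose slot is malformed.

The decoded values on the proper descendants of $v$ depend only on the string and on sets $Y_{u,0}$ with $u$ deeper than $v$. They are therefore independent of $Y_{v,j}$. Apply Proposition 4 with $p=\pi\cdot1\{\hat\chi=s\}$ and with $\zeta_j$ in place of $\zeta$. For $j=0$ its hypothesis holds because every uncontracted edge has $x_e\le\varepsilon\zeta$. Summing over strings, nodes, indices and signs, (4) fails with probability at most

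$$2^b\cdot2N(\lambda+1)\,e^{-\Lambda/(64\lambda)}\le1/8 .$$

Next condition on all the sets $Y_{v,j}$. Each string then fixes the numbers $\gamma_{v,j}\in[0,1]$. If these violate (5), the Chernoff bound shows that their sum over the selected pairs with $j\ge1$ is at least $8b$, except with probability $e^{-2b}$. The exceptions over all strings have probability at most $2^be^{-2b}\le1/8$.

For the actual string, $\chi$ is constant on each selected $Y_{v,j}+v$, so $\gamma_{v,j}\le\pi((Y_{v,j}+v)\cap D)$. The sum over selected pairs with $j\ge1$ is thus at most $\lambda^2\kappa<8b$. Outside the exceptions, the actual string therefore satisfies (5).

*Step 4: under (4) and (5), every $x$-mixture has $\mathbb E[\Psi(X)]<1/(20M)$.* A node is blocked with probability at most $\varepsilon\zeta+2\varepsilon\le3\varepsilon$. By (2), the first sum in $\Psi$ has expectation at most $3\varepsilon(b+\kappa)\le6\varepsilon b$.

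For a 0-heavy node $v$, let $j\ge1$ be the least index for which $v$ is not $j$-heavy. Its term in the second sum is then at most $2\gamma_{v,j}$. A given value of $j$ occurs with probability at most $4\varepsilon2^{-j}$, because $v$ is then $(j-1)$-heavy. With probability at most $2\varepsilon2^{-\lambda}$ there is no such index, and the term is at most 1. Since there are at most $2^\lambda$ nodes, (5) gives

$$\mathbb E[\Psi(X)]\le6\varepsilon b+8\varepsilon\cdot16b+2\varepsilon\le136\,\varepsilon b<\frac1{20M},$$

provided that $C_2>2720\,C_0C_1$.

*Step 5: separation.* Let $Q$ be the convex hull of the incidence vectors of the sets $X$ with $\Psi(X)\ge1/(20M)$. A feasible set of the original tree restricts to a feasible set of the contracted tree, which lies in $Q$ by Step 2. When (4) and (5) hold, Step 4 shows that the restriction of $x$ is not in $Q$.

Any linear function can be optimized over $Q$ in polynomial time. Indeed, the contribution of $v$ to $\Psi(X)$ depends only on $\pi^+(K_v(X))$, on $\pi^-(K_v(X))$, and on whether the edge above $v$ is in $X$. A dynamic program adds the children of $v$ one at a time. It records the best objective value for each value of these two numbers and of the total contribution of the descendants. All three quantities are polynomially bounded multiples of $2^{-\lambda}$.

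For a 0–1 polytope, polynomial time optimization yields polynomial time separation, by inequalities of polynomial encoding length [18, Chapter 6]. We can therefore test whether $x\in Q$ and, if not, return a violated inequality.

By Markov's inequality, the heuristic costs more than four times the bound on its expected cost with probability at most $1/4$. Together with Step 3, one trial produces one of the two outputs with probability at least $1/2$. Both outputs are correct whenever they are produced, so we repeat until a trial succeeds. $\square$

**Remark.** The heuristic never looks at $L$, and it depends on $w$ only through $N$. The proof shows that if $x$ is a convex combination of feasible solutions, then the heuristic returns a feasible set with probability at least $3/4$. On shallow trees a single generic rounding scheme thus works for all these problems, as [1] hoped, once the LP relaxation is replaced by the integer hull.

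## 5. General graphs

We combine Theorem 2 with the ellipsoid method, following the round-or-cut approach of Carr et al. [19]. We also use the theorem of Fakcharoenphol, Rao and Talwar [20]. For a metric $d$ on $n$ points with nonzero distances in $[1,A]$, it samples in polynomial time a rooted tree $T$ of depth $O(\log 2A)$ with positive integer edge lengths. The leaves are the points, $d\le d_T$ always holds, and $\mathbb E[d_T(u,v)]\le O(\log n)\,d(u,v)$.

**Theorem 3.** *Let $N\ge\max(2,n,\sum_v|w(v)|)$. There is a randomized algorithm that, for every feasible instance of $(\mathrm{IP}_L)$, runs in expected time polynomial in $N$ and the input length and returns a feasible edge set. With probability at least $3/4$ its cost is $O(\log^{23}N)\,IZ_L$.*

*In particular, every graph property with a 0–1 cutset formulation, given by its list of forbidden sizes, has a randomized polynomial time $O(\log^{23}n)$-approximation.*

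**Proof.** First let $G$ be a tree as in Section 4, with positive integer costs. We may assume that the empty set is infeasible. Let $P_z$ be the intersection of the integer hull with $\{x:cx\le z\}$. For $z=1,2,4,\dots$, use the ellipsoid method [18] to search for a point of $P_z$.

If a query violates $0\le x\le1$ or $cx\le z$, return that inequality. Otherwise apply Theorem 2, and stop if it returns a feasible set. After polynomially many queries the method has stopped, has shown that $P_z$ is empty, or has reached a point of $P_z$. At such a point Theorem 2 can only return a feasible set. So we stop with $z<2IZ_L$, at cost $O(\log^{22}N)\,IZ_L$.

Now let $G$ be arbitrary. We may assume that $N$ exceeds a large absolute constant and that the zero-cost edges are not feasible. Some optimal solution $F$ is a forest. Try each positive edge cost as its largest cost $c^*$. For the right guess, $c^*\le IZ_L\le nc^*$. For $u\ne v$ define

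$$d(u,v)=\min\big(N^3c^*,\ \mathrm{dist}_c(u,v)+c^*/n\big).$$

This is a metric whose nonzero distances differ by a factor of at most $N^4$, and $F$ has $d$-length at most $2IZ_L$. Measuring lengths in units of $c^*/n$, sample the tree $T$, and give its internal nodes weight 0. It satisfies the assumptions of Section 4 with a fixed power of $N$ in place of $N$.

The union of the paths of $T$ joining the ends of the edges of $F$ is feasible in $T$. Indeed, the leaves of an uncrossed set would form a set of the same weight that $F$ does not cross. With probability at least $3/4$ this union has length $O(\log n)\,IZ_L$. The first part of the proof then yields a feasible set $X$ of $T$ of length $O(\log^{23}N)\,IZ_L$.

In each component of $X$, link the nodes of $V$ consecutively in depth-first order. The links have total $d$-length at most twice the length of $X$, and this total is less than $N^3c^*$. So each link can be replaced by a path of $G$ that costs no more than the link. Any set not crossed by these paths is the intersection of $V$ with a union of components of $X$. It has the same weight as that union, so its weight is not in $L$.

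We return the cheapest feasible set among $E$ and those obtained from the guesses. $\square$

## 6. Concluding remarks

For 0–1 cut requirements, invariance under relabeling gives a polylogarithmic guarantee with no uncrossing assumption. What the proof uses is that the requirement depends on an additive statistic with few values. Three questions remain open.

1. Is the guarantee $O(\log n)$ suggested by [1] attainable relative to $IZ_L$? Proposition 2 rules out only constants.
2. Does a polylogarithmic guarantee hold for integer requirements $f(S)=h(|S|)$ when an edge may be bought several times? The obstruction in Section 2 does not apply to that version.
3. Can the algorithm be derandomized in polynomial time? Its analysis takes a union bound over quasi-polynomially many descriptions, so conditional expectations do not apply directly.
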